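# Revenue Maximizing Thresholds for Cloud-Enabled IoT Systems: A Proof by Pricing Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud provider offers identical virtual machines to requests that arrive as a Poisson process before a deadline. Farooq and Zhu used the calculus of variations to derive an integral equation for the best threshold curve fixed at the start of the allocation period. We give an elementary proof for differentiable distributions of task complexity. Once time is charged at a constant rate, the problem reduces to maximizing a function of one real variable, and the equation follows from the chain rule. The proof covers every continuous optimal threshold and needs no derivative of the density, no assumed terminal condition, and no monotonicity of virtual valuations. Under a tail condition implied by a finite mean, it also constructs a globally optimal curve.**

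## I. INTRODUCTION

Internet of Things (IoT) applications often send their computations to a cloud service provider (CSP) that holds a limited stock of virtual machines (VMs). Each request must be answered on arrival. A VM sold now is lost to a more valuable task later, while a VM kept past the deadline earns nothing.

The CSP can balance these risks with a time-varying threshold on task complexity, which also sets the price. The difficulty is that the threshold at one instant affects the chance that a VM is left at every later instant. The values of the curve therefore cannot be optimized separately.

Sequential assignment with random arrival times was studied by Albright [1]. Gallego and van Ryzin [2] treated prices that respond to the remaining stock, and Ma, Simchi-Levi and Zhao [3] gave approximation guarantees for prices planned in advance. Gershkov and Moldovanu [4] obtained revenue maximizing cutoffs for heterogeneous objects by a variational argument, an approach later applied to fog computing [5]. The result considered here is Theorem 2 of Farooq and Zhu [6], which concerns identical VMs and one threshold curve. Their proof, the only one we know for a general number of VMs, inverts the distribution function and expands a second order Euler–Lagrange equation involving the derivative of the density. It then transforms this equation back and integrates it, taking a terminal condition as given. This establishes a necessary condition for a smooth optimum.

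In this paper, we replace that calculation by one pointwise inequality. Integrating the inequality bounds the revenue of every curve, and the equality case gives the equation. The underlying devices are classical. Certifying an optimum by a multiplier and pointwise maximization is the method of Everett [7]. Using accumulated intensity as a clock parallels Uzawa's use of accumulated discounting [8]. Our multiplier corresponds to the conserved quantity of a time-independent variational problem [9]. We use no theorem from these works in the proof.

## II. SYSTEM MODEL

We work in the model of [6]. At a fixed time $t<T$, the CSP holds $N\ge1$ identical VMs of efficiency $q>0$. Requests arrive as a Poisson process of rate $\lambda>0$. Their complexities are i.i.d. and nonnegative, with density $f_X$ and distribution function $F_X$. We assume that $F_X'(x)=f_X(x)$ whenever $x>0$ and $F_X(x)<1$. Tasks of complexity at least $x$ arrive at rate

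$$d(x)=\lambda\,(1-F_X(x)).$$

### A. Allocation & Pricing Rule

A *threshold* is a measurable function $y:[t,T]\to[0,\infty)$ chosen at time $t$. While VMs remain, a task of complexity $x$ arriving at time $s$ is served if $x\ge y(s)$, and pays $qy(s)$. Any further charges contribute a constant $\kappa_T$ to the revenue, as in [6].

## III. METHODOLOGY

We first express the revenue in a compact form. Let

$$H(s)=\int_t^s d(y(u))\,du,\qquad Q(h)=e^{-h}\sum_{k=0}^{N-1}\frac{h^k}{k!}. \tag{1}$$

Since $Q'(h)=-e^{-h}h^{N-1}/(N-1)!$, the function $Q$ decreases strictly from $1$ to $0$. The number of qualifying arrivals in $[t,s)$ is Poisson with mean $H(s)$, so a VM remains at time $s$ with probability $Q(H(s))$. The expected revenue is therefore $qR(y)+\kappa_T$, and the problem posed in [6] is

$$\underset{y\ge0}{\text{maximize}}\quad R(y)=\int_t^T y(s)\,d(y(s))\,Q(H(s))\,ds. \tag{2}$$

Throughout, an *optimal threshold* is a solution of (2). The kernel defined in [6] is a logarithmic derivative:

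$$J_N(t,s)=\frac{\sum_{n=1}^{N}\frac{H(s)^{n-1}-(n-1)H(s)^{n-2}}{(n-1)!}}{\sum_{n=1}^{N}\frac{H(s)^{n-1}}{(n-1)!}}=-\frac{Q'(H(s))}{Q(H(s))}. \tag{3}$$

For existence we use the tail condition

$$x\,(1-F_X(x))\to0\quad\text{as }x\to\infty, \tag{4}$$

which holds whenever the mean complexity is finite.

**Theorem 1.** *In the model of Section II, the following hold.*

*(a) Under (4), there is an optimal threshold $y$ such that, for every $r\in[t,T]$,*

$$y(r)=\frac{1-F_X(y(r))}{f_X(y(r))}+\lambda\int_r^T\frac{(1-F_X(y(s)))^2}{f_X(y(s))}\,J_N(t,s)\,ds. \tag{5}$$

*(b) Under (4), every optimal threshold satisfies (5) at almost every $r$ and at each of its continuity points. For bounded optimal thresholds, and in particular for continuous ones, this holds without (4).*

**Proof.** The proof is in Appendix A.

Setting $r=t$ gives the equation of [6, Theorem 2]. Setting $r=T$ gives the terminal condition assumed there, namely that the virtual valuation [10] vanishes at the deadline.

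Existence does require some tail condition. If $1-F_X(x)=1/(1+x)$, then every threshold has $R(y)<\lambda(T-t)$, while large constant thresholds approach this value.

For exponential complexities, the proof gives the optimum explicitly.

**Corollary 1.** *Let $F_X(x)=1-e^{-\alpha x}$ with $\alpha>0$, and let $b$ be the unique root of $\int_0^bQ(h)\,dh=\lambda(T-t)Q(b)/e$. Up to a null set of times, the optimal threshold is unique and is determined by*

$$\alpha y(s)=1+\ln\frac{Q(H(s))}{Q(b)},\qquad \int_0^{H(s)}Q(h)\,dh=\frac{\lambda}{e}\,Q(b)\,(s-t). \tag{6}$$

**Proof.** In the notation of Appendix A, $M=\lambda/(\alpha e)$, and (10) gives $v=d(x)/\alpha$. The equality conditions (E) then become $H(T)=b$ and $d(y(s))Q(H(s))=\lambda Q(b)/e$ almost everywhere. Taking logarithms gives the first formula, and integrating gives the second. At $s=T$ we obtain the equation for $b$, whose left side increases from zero while its right side decreases to zero. ∎

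## IV. ADAPTIVE ALLOCATION AND PRICING POLICY

The mechanism of [6] looks up a new threshold when the stock or the arrival rate changes. Under (4), each instance $(\lambda,N,t)$ of problem (2) reduces to one scalar equation. In the notation of Appendix A, the CSP solves $\sigma_c(b_c)=T-t$ for $c$ by bisection and starts from the threshold $\xi(c)$. No fixed point iteration over curves is required.

## V. EXAMPLES & DISCUSSIONS

We use exponential complexities with $\alpha=1$ to check the formula and to clarify its scope. Put $a=\lambda(T-t)/e$. When prices may respond to every sale, the optimal price at time $t$ with $N$ units left is [2]

$$1+V_N-V_{N-1},\qquad V_n=\ln\sum_{k=0}^n\frac{a^k}{k!}.$$

For $N=1$, Corollary 1 gives $y(t)=1+\ln(1+a)$, in agreement with this formula. For $N\ge2$, it matters that the theorem concerns problem (2) with $t$ fixed, as does its derivation in [6]. Two broader readings fail.

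First, no single curve solves (2) for all starting times. By (6), $y'(s)=-J_N(t,s)\,d(y(s))$, which is zero at $s=t$ and negative afterwards. The optimal curve for a later start $t'$ has zero slope at $t'$, so it is not a restriction of the earlier curve.

Second, the optimal stock-dependent price need not satisfy the equation. For $N=2$ and $r=t$, equation (5) reads

$$y(t)-1=H(T)-\ln(1+H(T)).$$

For the curve $1+V_2-V_1$, the left side is $a^2/2-a^3/2+O(a^4)$ as $a\to0$. Since $H(T)=a+O(a^3)$, the right side is $a^2/2-a^3/3+O(a^4)$.

## VI. CONCLUSION

We have derived the threshold equation of Farooq and Zhu from a scalar maximization. Under the tail condition (4), the same argument produces a globally optimal curve for their problem. The number of VMs enters only through the smooth decreasing function $Q$, which suggests applying the method to other models of availability, such as a random initial stock.

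## APPENDIX A: PROOF OF THEOREM 1

Assume (4) in Steps 1–4.

**Step 1: A scalar problem.** A sale at price $x$ takes expected time $1/d(x)$. If time costs $v>0$ per unit, the best net gain from a sale is

$$\psi(v)=\max_{x\ge0,\ d(x)>0}\Big(x-\frac{v}{d(x)}\Big). \tag{7}$$

The maximum is attained, because $(x\,d(x)-v)/d(x)\to-\infty$ at the right end of the range of $x$. Thus

$$x\,d(x)\le v+\psi(v)\,d(x)\qquad\text{for all }x\ge0, \tag{8}$$

with equality exactly at the maximizers in (7).

As a maximum of strictly decreasing affine functions, $\psi$ is convex and strictly decreasing. It vanishes at $M=\max_x x\,d(x)>0$. Each maximizer $x$ gives a supporting line of $\psi$ at $v$. Hence, except at the countably many corners of $\psi$,

$$\psi'(v)=-1/d(x). \tag{9}$$

If $v\le M$, a maximizer $x=\psi(v)+v/d(x)$ is positive and therefore interior. Setting the derivative in $x$ to zero gives $\lambda vf_X(x)=d(x)^2$. So $f_X(x)>0$ and

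$$v=\lambda\frac{(1-F_X(x))^2}{f_X(x)},\qquad \psi(v)=x-\frac{1-F_X(x)}{f_X(x)}. \tag{10}$$

**Step 2: A bound on the revenue.** For $c\in(0,M]$, define $b_c$ by $Q(b_c)=c/M$. The function $g(h)=Q(h)\,\psi(c/Q(h))$ is positive for $h<b_c$ and negative for $h>b_c$.

Given any threshold $y$, put $v(s)=c/Q(H(s))$. Apply (8) to $y(s)$ and $v(s)$, multiply by $Q(H(s))$, and integrate using $H'=d(y)$:

$$R(y)\le c\,(T-t)+\int_0^{H(T)}g(h)\,dh\le c\,(T-t)+\int_0^{b_c}g(h)\,dh. \tag{11}$$

The last expression does not depend on $y$. It equals $R(y)$ if and only if

$$y(s)\text{ is a maximizer in (7) at }v(s)\text{ for a.e. }s,\quad\text{and}\quad H(T)=b_c. \tag{E}$$

**Step 3: The bound is attained for some $c$.** Choose a maximizer $\xi(v)$ for each $v$, and put $w(v)=1/d(\xi(v))\ge1/\lambda$. Since $-w(v)$ is a supporting slope of $\psi$, the function $w$ is nonincreasing. In particular, $\xi(v)=\psi(v)+vw(v)$ is measurable. Define

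$$\sigma_c(h)=\int_0^h w\big(c/Q(u)\big)\,du.$$

This is the time needed to accumulate intensity $h$ when these maximizers are used.

The total time $\sigma_c(b_c)$ is continuous in $c$ by bounded convergence, since $b_c$ is continuous, $w$ has only countably many jumps, and $Q$ is strictly monotone. It vanishes at $c=M$ and is at least $b_c/\lambda$, which tends to infinity as $c\downarrow0$. We may therefore fix $c$ with $\sigma_c(b_c)=T-t$.

Set $H(s)=\sigma_c^{-1}(s-t)$ and $y(s)=\xi(c/Q(H(s)))$. Then $H$ is Lipschitz, $H(t)=0$, and $H'=d(y)$ outside a countable set, so $H$ agrees with (1). This threshold satisfies (E), with a maximizer at every $s$. By (11) it is optimal, and the optimal thresholds are exactly those satisfying (E).

**Step 4: The integral equation.** Let $y$ satisfy (E). Then $d(y)>0$ almost everywhere, so the Lipschitz function $v(s)$ increases strictly from $c$ to $M$. By (3), $v'(s)=v(s)J_N(t,s)\,d(y(s))$ almost everywhere. Since $v(s)$ is a corner of $\psi$ at only countably many times, (9) gives

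$$\frac{d}{ds}\,\psi(v(s))=-v(s)\,J_N(t,s)\qquad\text{a.e.}$$

The function $\psi\circ v$ is Lipschitz and vanishes at $T$. Hence

$$\psi(v(r))=\int_r^T v(s)\,J_N(t,s)\,ds. \tag{12}$$

By (10), this is exactly (5) at every $r$ where $y(r)$ is a maximizer at $v(r)$.

For the curve of Step 3, that is every $r$, which proves (a). For any optimal threshold it is almost every $r$, by (E). It also includes every continuity point of $y$, because equality in (8) passes to limits.

**Removing the tail condition in (b).** Suppose that (4) fails, so that $d>0$ everywhere, and let $y$ be a bounded optimal threshold. Fix $A>\sup y$, and restrict all prices $x$ and all thresholds to $[0,A]$. The maxima defining $\psi$ and $M$ now exist by compactness, which was the only purpose of (4). The threshold $y$ is still optimal in this smaller class, so Steps 2 and 3 show that it satisfies (E). Step 4 then applies unchanged, since it uses (10) only at values of $y$, and these lie below $A$. ∎

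*Remarks.* Differentiability of $F_X$ enters only through (10), so it is needed only at the values taken by $y$. Also, the CSP cannot gain by refusing a preplanned, time-dependent fraction of the qualifying tasks. Inequality (8) remains true when $d(x)$ is replaced by any smaller nonnegative admission rate, so (11) bounds those rules as well.

## REFERENCES

[1] S. C. Albright, "Optimal sequential assignments with random arrival times," *Management Science*, vol. 21, no. 1, pp. 60–67, 1974.

[2] G. Gallego and G. van Ryzin, "Optimal dynamic pricing of inventories with stochastic demand over finite horizons," *Management Science*, vol. 40, no. 8, pp. 999–1020, 1994.

[3] W. Ma, D. Simchi-Levi, and J. Zhao, "Dynamic pricing (and assortment) under a static calendar," arXiv:1811.01077, 2018.

[4] A. Gershkov and B. Moldovanu, "Dynamic revenue maximization with heterogeneous objects: A mechanism design approach," *American Economic Journal: Microeconomics*, vol. 1, no. 2, pp. 168–198, 2009.

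[5] M. J. Farooq and Q. Zhu, "QoE based revenue maximizing dynamic resource allocation and pricing for fog-enabled mission-critical IoT applications," arXiv:2006.16894, 2020.

[6] M. J. Farooq and Q. Zhu, "Adaptive and resilient revenue maximizing dynamic resource allocation and pricing for cloud-enabled IoT systems," arXiv:1707.08691, 2017.

[7] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, no. 3, pp. 399–417, 1963.

[8] H. Uzawa, "Time preference, the consumption function, and optimum asset holdings," in *Value, Capital and Growth*, J. N. Wolfe, Ed. Edinburgh University Press, 1968.

[9] I. M. Gelfand and S. V. Fomin, *Calculus of Variations*. Dover, 2000.

[10] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, pp. 58–73, 1981.
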